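# Bayesian Survival Analysis with Arbitrarily Fine Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study histogram priors on a hazard rate whose log-heights form a random walk, and ask what the posterior becomes when the number $K$ of intervals is unrestricted. The answer is the Bayesian bootstrap, in two senses. First, for every $K$ and every regular data set, the posterior approximates the Bayesian bootstrap in supremum norm as well as any random $K$-histogram can, up to a constant. The error has exact order $\log n/n$ once $K\ge n/\log n$. Second, for fixed data and $K\to\infty$, the posterior converges to the Bayesian bootstrap of a data set from which a computable amount of the last deaths has been erased. The log-normal martingale prior erases one half of the last death. As a consequence, credible bands for the survival curve are valid with no upper restriction on $K$, even when posterior draws of the hazard are asymptotically singular to the truth.

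## 1. Introduction

Piecewise constant hazards with Markov dependent heights are a standard tool of Bayesian survival analysis. A prominent example is the martingale specification of Arjas and Gasbarra [4]. The user must choose the number $K$ of intervals. A coarse grid is biased, and one expects a very fine grid to be harmful too. With independent Gamma heights this is so: as $K\to\infty$, the posterior forgets the data. With dependent heights and a fixed transition law, the prior degenerates as the grid is refined, and the posterior has no closed form. What does this posterior turn into?

The existing theory concerns much coarser grids. Castillo and van der Pas [8] proved a Bernstein–von Mises (BvM) theorem for the cumulative hazard under Gamma, log-normal and log-Laplace histograms, with $K$ essentially a fractional power of $n$. Ning and Castillo [17] treated the Cox model. Both works build on [6, 7] and start from posterior contraction of the hazard. Rosa [18] recently obtained quantitative BvM theorems for real functionals, including in histogram density models, by integration by parts and Stein's method. His bounds are also evaluated on contraction sets. In simulations, Gugushvili et al. [12] found a related Markov prior, with a hyperprior on its shape, to be rather insensitive to $K$. When its steps shrink with $K$, that prior has a diffusion limit [5]. The Bayesian bootstrap [19], and its versions for censored data [16, 14], are usually obtained as non-informative limits of conjugate posteriors such as those of [13]. BvM theorems for such conjugate priors are in [15]. We know of no earlier link between the bootstrap and Markov histograms.

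This paper makes three contributions. The first is a non-asymptotic coupling of the posterior with the Bayesian bootstrap, optimal up to a constant for all $K$ simultaneously. It describes the posterior at resolution as fine as $\log n/n$, where a BvM theorem gives $o(n^{-1/2})$. The second is the limit as $K\to\infty$ with the data fixed, which depends on the prior through a single number. The third is a BvM theorem in a regime where the hazard is estimated inconsistently, so that arguments based on its contraction cannot apply.

Sections 2 and 3 introduce the model and the priors. The results are stated in Section 4 and discussed in Section 5. Section 6 contains the proofs, including a general coupling inequality for gamma processes, and Section 7 the supporting lemmas.

## 2. The survival model and the Bayesian bootstrap

The data $X$ consist of follow-up times $Y_1,\dots,Y_n\in(0,1]$, each marked as a death or as censored. Let $t_1\le\dots\le t_D$ be the death times, $N=\sum_i\delta_{t_i}$ their counting measure, and $R(t)=\#\{i:Y_i\ge t\}$ the number at risk. A hazard $\lambda$, with cumulative hazard $\Lambda$, has likelihood $\prod_i\lambda(t_i)\exp(-\int_0^1R\lambda)$.

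The Nelson–Aalen estimator and the Bayesian bootstrap, in the Poisson form of [14], are
$$
\hat\Lambda(t)=\sum_{t_i\le t}\frac1{R(t_i)},\qquad \Lambda^*(t)=\sum_{t_i\le t}\frac{\zeta_i}{R(t_i)},
$$
where the $\zeta_i$ are independent standard exponential variables.

The coupling result needs only a deterministic condition on the data, for some $\kappa\in(0,1)$:

**(D)** $\quad R(1)\ge\kappa n$, $\quad D\ge\kappa n$, $\quad$ and $\quad N(0,t]\le nt/\kappa$ for all $t$.

For frequentist statements we assume:

**(M)** The observations are i.i.d. with independent right censoring. The true hazard $\lambda_0$ is continuous and positive on $[0,1]$, and $M_0(t)=P_0(Y_1\ge t)$ satisfies $M_0(1)>0$.

Under **(M)**, for each $\varepsilon>0$ there is $\kappa$ such that **(D)** has probability at least $1-\varepsilon$ for large $n$. The first two requirements follow from the law of large numbers. The third follows from Daniels' inequality $P_0(\sup_tN(0,t]/E_0N(0,t]\ge x)\le1/x$ [20, Section 9.1], since $E_0N(0,t]\le nt\|\lambda_0\|_\infty$.

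*Notation.* For $1\le k\le K$ set
$$
I_k=\Big(\frac{k-1}K,\frac kK\Big],\qquad d_k=N(I_k),\qquad \bar d=\max_kd_k,\qquad T_k=\int_{I_k}R,\qquad T=\frac nK .
$$
Let $\mathcal S_K$ be the space of continuous functions that vanish at $0$ and are affine on each $I_k$, and let $\operatorname{dist}_K(f)=\inf_{g\in\mathcal S_K}\|f-g\|_\infty$. We write $\nu(f)=\int f\,d\nu$, and $|\cdot|_\infty$ for the maximum norm of a vector. The symbol $E$ denotes expectation given the data, with $L^q$ norm $\|\cdot\|_q$. Unless indicated otherwise, constants $c,C$ depend only on $\kappa$ and on the functions $V_1,V$ below.

## 3. Prior distributions and a first look at the results

### 3.1. Random walk histograms

Let $\lambda=\sum_{k=1}^Ke^{r_k}1_{I_k}$, and put $\xi_1=r_1$ and $\xi_k=r_k-r_{k-1}$ for $k\ge2$.

**(H)** The $\xi_k$ are independent, with density $p_1=e^{-V_1}$ for $k=1$ and $p=e^{-V}$ for $k\ge2$. These densities do not depend on $n$ or $K$. Each $U\in\{V_1,V\}$ is finite and convex on $\mathbb R$, and its right derivative satisfies
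$$|U'(x)|\le C\min\{e^{|x|},\,1+|U(x)|\}.$$
Moreover $\int e^{\theta x}p_1(x)\,dx<\infty$, where
$$
\theta=\operatorname*{argmin}_s\,m(s),\qquad m(s)=\int e^{sx}p(x)\,dx .
$$

The strictly convex function $m$ is finite exactly on $\mathcal O=(V'(-\infty),V'(+\infty))$ and diverges at both ends, so $\theta$ is well defined. Both $\mathcal O$ and the corresponding interval $\mathcal O_1$ for $V_1$ contain $0$ and $\theta$.

The three dependent priors of [8] satisfy **(H)**. Their heights are martingales, so $m(0)=m(1)=1$ and $0<\theta<1$. The log-normal prior has $\theta=1/2$, whatever its variance. For the Gamma prior with shape $\alpha$, the number $\theta$ solves $(\log\Gamma)'(\alpha+\theta)=\log\alpha$, which gives $\theta\approx0.46$ at $\alpha=1$. Centred steps give $\theta=0$.

### 3.2. An example

Define the Wasserstein distance
$$
\mathcal W_K=\inf E\|\Lambda-\Lambda^*\|_\infty ,
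$$
where the infimum runs over couplings of a posterior draw $\Lambda$ with $\Lambda^*$.

**Theorem 1.** *Consider the log-normal martingale prior.*

*(a) Under* **(M)***, for any $K=K_n\ge n/\log n$, the distance $\mathcal W_K$ is of exact order $\log n/n$ in probability.*

*(b) Fix data with $R(1)\ge1$ and $D\ge1$. As $K\to\infty$, the posterior law of the measure $R\,d\Lambda$ converges weakly to that of*
$$
\zeta_1\delta_{t_1}+\dots+\zeta_{D-1}\delta_{t_{D-1}}+\zeta'\delta_{t_D},
$$
*where $\zeta'\sim\operatorname{Gamma}(1/2,1)$ is independent of the $\zeta_i$.*

For comparison, $R\,d\Lambda^*=\sum_{i\le D}\zeta_i\delta_{t_i}$. All that remains of the prior in (b) is the loss of half of the last death.

## 4. Main results

### 4.1. Optimal coupling with the Bayesian bootstrap

The cumulative hazard of any random $K$-histogram lies in $\mathcal S_K$. Its Wasserstein distance to the Bayesian bootstrap is therefore at least
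$$
\Delta_K=E\operatorname{dist}_K(\Lambda^*).
$$
The posterior attains this bound up to a constant.

**Theorem 2 (Oracle inequality).** *Assume* **(H)** *and* **(D)***. For every $n$ and every $K\ge1$,*
$$
\Delta_K\le\mathcal W_K\le C\Delta_K .
$$
*Furthermore,*
$$
c\,\frac{\sqrt{\bar d}+\log n}{n}\le\Delta_K\le C\,\frac{\bar d+\log n}{n}.\tag{1}
$$

### 4.2. The limit of infinitely fine histograms

Define the measure $N^\theta$ on $(0,1]$ by
$$
N^\theta(t,1]=\big(N(t,1]-\theta\big)_+,\qquad 0\le t<1 .
$$
For $\theta\ge0$, it is obtained from $N$ by erasing mass $\theta\wedge D$, starting from the right. For $\theta<0$, it equals $N+|\theta|\delta_1$.

**Theorem 3 (Fine grid limit).** *Assume* **(H)** *and fix any data with $R(1)\ge1$. As $K\to\infty$, the posterior law of $\mu=R\,d\Lambda$ converges to the law of $\sum_t\gamma_t\delta_t$, for the weak topology on finite measures on $[0,1]$. Here $t$ runs over the atoms of $N^\theta$, and the $\gamma_t$ are independent $\operatorname{Gamma}(N^\theta\{t\},1)$ variables.*

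The result is stated for $\mu$ because $R$ jumps at the death times. An atom $\gamma_t$ at $t<1$ corresponds to an increase of $\Lambda$ between $\gamma_t/R(t)$ and $\gamma_t/R(t+)$.

*Remark 1.* With independent $\operatorname{Gamma}(\alpha_0,\beta_0)$ heights, the posterior heights are independent $\operatorname{Gamma}(\alpha_0+d_k,\beta_0+T_k)$ variables. Hence $\Lambda(t)\to t\alpha_0/\beta_0$ as $K\to\infty$, whatever the data. The two Gamma priors, which behave alike in the simulations of [8], have opposite limits.

### 4.3. Credible bands without consistency of the hazard

Let $G(t)=W(U_0(t))$, with $W$ a Brownian motion and $U_0(t)=\int_0^t\lambda_0/M_0$. As in [8], let $\mathcal B$ be the bounded Lipschitz metric for laws on càdlàg functions with the supremum norm.

**Corollary 1.** *Assume* **(H)** *and* **(M)***, and let $K=K_n$ be any sequence. Then*
$$
\mathcal B\big(\mathcal L(\sqrt n(\Lambda-\hat\Lambda)\mid X),\,\mathcal L(G)\big)\to0\quad\text{in probability}\tag{2}
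$$
*if and only if $K\to\infty$ and $\sqrt n\operatorname{dist}_K(\Lambda_0)\to0$. In particular, (2) holds whenever $K\ge\sqrt n$.*

As in [8, Corollaries 1 and 2], (2) implies that quantile credible bands for $\Lambda$ and for the survival function have asymptotically exact coverage. They keep it even when the hazard is estimated as badly as possible.

**Theorem 4.** *Assume* **(H)** *and* **(M)***, and let $K/n\to\infty$. Then (2) holds, while*
$$
E\int_0^1\min(\lambda,\lambda_0)\to0\quad\text{in probability}.
$$
*Consequently, the posterior law of $\int_0^1|\lambda-\lambda_0|$ concentrates at $2\Lambda_0(1)$.*

## 5. Discussion

Dependence between heights is usually motivated by smoothing. Theorems 3 and 4 show that, on a fine grid, a fixed transition law does not smooth at all. Its benefit comes from an invariance. Multiplying the hazard by a constant from some time onwards changes only one factor of the prior density, whereas with independent heights it changes up to $K$ factors. The Bayesian bootstrap is the formal posterior of a prior that is exactly invariant under these operations.

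The proof of Theorem 2 uses the prior only through the scores $F_k$ of these operations, defined in Section 6.1. For the Haar prior of [8] with standard Laplace coefficients and unit scales, $|F_k|\le1+\sum_{l\ge0}2^{-l/2}$. Theorem 2 and Corollary 1 therefore hold for that prior too, at every cut-off level.

We have not treated hyperpriors on the transition law, covariates, or horizons at which the risk set empties. Theorem 3 comes without a rate in $K$.

## 6. Proofs

### 6.1. Integration by parts

Put
$$
a_k=\mu(I_k)=T_ke^{r_k},\qquad A_k=\sum_{j\ge k}a_j,\qquad N_k=\sum_{j\ge k}d_j .
$$
Define the prior scores $F_1=V_1'(\xi_1)$ and $F_k=V'(\xi_k)$ for $k\ge2$. The posterior density of $\xi$ is proportional to
$$
\exp\Big\{\sum_kN_k\xi_k-A_1-V_1(\xi_1)-\sum_{k\ge2}V(\xi_k)\Big\}.
$$
The likelihood is proportional to $\prod_ka_k^{d_k}e^{-a_k}$, which stays bounded when multiplied by any polynomial in the $a_k$. So under the posterior the $a_k$ have all moments and the $F_k$ are integrable.

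Since $\partial A_l/\partial\xi_k=A_k\wedge A_l$, integration by parts in $\xi_k$ gives
$$
E\big[(A_k-N_k+F_k)\,g(A)\big]=E\sum_l(A_k\wedge A_l)\,\partial_lg(A)\tag{3}
$$
for every smooth $g$ that is bounded, with bounded gradient, on the range of $A$. In particular $EA_k=N_k-EF_k$.

### 6.2. A coupling inequality for gamma processes

The next proposition turns (3) into a coupling in the maximum norm. Deriving strong approximations from Stein identities goes back to Chatterjee [9]. We combine the second-order optimality conditions for transport potentials, used for diffusions by Alfonsi, Jourdain and Kohatsu-Higa [2], with a soft maximum as in [10]. The test vectors in the proof are suggested by the white noise coupling of Dawson and Li [11].

**Proposition 1.** *Let $A\in(0,\infty)^J$ and $F\in\mathbb R^J$ be integrable random vectors, where $A$ has a Lebesgue density. Let $N_1\ge\dots\ge N_J\ge N_{J+1}=0$. Suppose that (3) holds for all $k\le J$ and all smooth bounded $g$ with bounded gradient. Let $A_k^*=\sum_{l\ge k}\gamma_l$, with independent $\gamma_l\sim\operatorname{Gamma}(N_l-N_{l+1},1)$. Then there is a coupling with*
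$$
E|A-A^*|_\infty\le2E|F|_\infty+4\log(2J)+3 .
$$

*Proof.* Suppose first that all the shapes $s_l=N_l-N_{l+1}$ are positive, so that $A^*$ has a density. Summing the identities $E[(\gamma_l-s_l)g]=E[\gamma_l\,\partial g/\partial\gamma_l]$ over $l\ge k$ shows that $A^*$ satisfies (3) with $F=0$.

Consider the cost
$$
\Phi(z)=\log\sum_{k\le J}\sum_{\sigma=\pm1}e^{\sigma z_k/2}.
$$
The numbers $w_{k\sigma}=e^{\sigma z_k/2-\Phi(z)}$ form a probability vector. Put $w_k=w_{k,1}+w_{k,-1}$. Differentiation gives $\langle z,\nabla\Phi\rangle=\Phi+\sum w_{k\sigma}\log w_{k\sigma}$, and
$$
\sum_k|\partial_k\Phi|\le\tfrac12,\qquad\nabla^2\Phi\le\tfrac14\operatorname{diag}(w_k),\qquad\langle z,\nabla\Phi(z)\rangle\ge\tfrac12|z|_\infty-\log(2J).\tag{4}
$$

The cost is continuous and nonnegative with linear growth, and both laws are integrable. Kantorovich duality [21, Theorem 5.10] thus provides a coupling of $A$ and $A^*$, and functions
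$$
\varphi(x)=\inf_y\{\Phi(x-y)-\chi(y)\},\qquad\chi(y)=\inf_x\{\Phi(x-y)-\varphi(x)\},
$$
such that $\varphi(A)+\chi(A^*)=\Phi(Z)$ almost surely, where $Z=A-A^*$. Adjoin $F$ to the coupling through its conditional law given $A$.

By (4), $\varphi$ and $\chi$ are Lipschitz, and become concave after subtracting one eighth of the squared Euclidean norm. By Alexandrov's theorem they have second-order Taylor expansions almost everywhere, hence almost surely at $A$ and $A^*$ respectively.

Write $Q\varphi(x)=\sum_{k,l}(x_k\wedge x_l)\partial_{kl}\varphi(x)$, and let $\varphi_\varepsilon$ be a mollification of $\varphi$. Apply (3) to $g=\partial_k\varphi_\varepsilon$ and sum over $k$:
$$
E\langle A-N+F,\nabla\varphi_\varepsilon(A)\rangle=E\,Q\varphi_\varepsilon(A).
$$
At every point with a second-order expansion, the first two derivatives of $\varphi_\varepsilon$ converge to those of $\varphi$. The matrix $(x_k\wedge x_l)$ is positive semidefinite, so $Q\varphi_\varepsilon(A)\le\frac14\sum_kA_k$. Dominated convergence on the left and Fatou's lemma on the right give the first of the inequalities
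$$
E\langle A-N+F,\nabla\varphi(A)\rangle\le E\,Q\varphi(A),\qquad E\langle A^*-N,\nabla\chi(A^*)\rangle\le E\,Q\chi(A^*).\tag{5}
$$
The second is obtained in the same way.

Almost surely, $\varphi(x)+\chi(y)-\Phi(x-y)$ is maximal at $(A,A^*)$. Hence $\nabla\varphi(A)=-\nabla\chi(A^*)=\nabla\Phi(Z)$, and for all vectors $u,v$,
$$
u^\top\nabla^2\varphi(A)u+v^\top\nabla^2\chi(A^*)v\le\tfrac14\sum_kw_k(Z)(u_k-v_k)^2 .
$$
Take $u_k=1\{t\le A_k\}$ and $v_k=1\{t\le A_k^*\}$, and integrate over $t>0$. This yields
$$
Q\varphi(A)+Q\chi(A^*)\le\tfrac14\sum_kw_k(Z)|Z_k|\le\tfrac14|Z|_\infty .
$$
Adding the inequalities (5) and using (4), we obtain
$$
\tfrac12E|Z|_\infty-\log(2J)-\tfrac12E|F|_\infty\le E\langle Z+F,\nabla\Phi(Z)\rangle\le\tfrac14E|Z|_\infty .
$$
Thus $E|Z|_\infty\le2E|F|_\infty+4\log(2J)$.

If some shapes vanish, add $(J-k+1)/J$ to both $N_k$ and $F_k$. This preserves (3), raises each shape by $1/J$, and raises $|F|_\infty$ by at most $1$. The new gamma vector can be realised as the old one plus a vector whose maximum norm has mean $1$. This accounts for the additional constant $3$. ∎

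### 6.3. Proof of Theorem 2

*Coupling at the grid points.* Let $\mu^*=R\,d\Lambda^*$ and $A_k^*=\mu^*((k-1)/K,1]$. With $d_0=0$, define
$$
\mathcal J=\{k\le K:\ d_k>0\text{ or }d_{k-1}>0\}.
$$
This set has at most $2n$ elements, whatever $K$. Lemma 4 and Jensen's inequality give
$$
E\max_{k\in\mathcal J}|F_k|\le C(\sqrt{\bar d}+\log n),\qquad EF_1^-\le C\sqrt{\bar d}.
$$
The map $\xi\mapsto A$ is a diffeomorphism onto its image, so $(A_k)_{k\in\mathcal J}$ has a density. Apply Proposition 1 to this vector, and extend the coupling to $(\Lambda,\Lambda^*)$ by conditional sampling.

Put $Z=\max_{k\in\mathcal J}|A_k-A_k^*|$ and $j_1=\min\mathcal J$. If $k$ lies strictly between consecutive elements $j<j'$ of $\mathcal J$, then $A_j^*=A_k^*=A_{j'}^*$ and $A_j\ge A_k\ge A_{j'}$. So $|A_k-A_k^*|\le Z$. The same bound holds beyond the last element of $\mathcal J$, where $A^*$ vanishes. For $k<j_1$ we have $|A_k-A_k^*|\le Z+A_1-A_{j_1}$. Since $N_1=N_{j_1}$,
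$$
E(A_1-A_{j_1})=EF_{j_1}-EF_1\le E|F_{j_1}|+EF_1^- .
$$
Altogether,
$$
E\max_{k\le K}|A_k-A_k^*|\le C(\sqrt{\bar d}+\log n).\tag{6}
$$

*Between the grid points.* For a signed measure $\nu$ on $(0,1]$, put $\|\nu\|=\sup_t|\nu(0,t]|$. A nonnegative monotone function $w$ is a mixture of indicators of intervals, so $\|w\nu\|\le2\|w\|_\infty\|\nu\|$.

For $f\in\mathcal S_K$, the measure $\mu-R\,df$ has constant sign on each $I_k$. Its norm is therefore attained at a grid point, and
$$
\|\mu-\mu^*\|\le2\max_k|A_k-A_k^*|+2\|\mu^*-R\,df\|\le2\max_k|A_k-A_k^*|+4n\|\Lambda^*-f\|_\infty .
$$
Also $\|\Lambda-\Lambda^*\|_\infty\le2\|\mu-\mu^*\|/(\kappa n)$. Minimising over $f$ and using (6),
$$
\mathcal W_K\le C\Delta_K+C(\sqrt{\bar d}+\log n)/n .
$$
It remains to prove (1), whose lower bound absorbs the last term.

*Size of $\Delta_K$.* Linear interpolation gives $\operatorname{dist}_K(\Lambda^*)\le\max_k\mu^*(I_k)/(\kappa n)$. At most $n$ of these masses are nonzero, and $Ee^{\mu^*(I_k)/2}=2^{d_k}$. The upper bound in (1) follows by Jensen's inequality.

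The distance from $\Lambda^*$ to a continuous function is at least half its largest jump. Thus
$$\Delta_K\ge\frac{E\max_i\zeta_i}{2n}\ge\frac{c(1+\log n)}n .$$

Suppose now that $\bar d\ge2$, and let $(u,v]$ be an interval of the grid containing $\bar d$ deaths. Write $\Lambda^*(v)-\Lambda^*(u)=H_1+H_2$, where $H_1$ collects the first $\lceil\bar d/2\rceil$ of these deaths. Let $t=(1-\alpha)u+\alpha v$ be the time of the last death in $H_1$. Then $\Lambda^*(u)+H_1$ lies between $\Lambda^*(t-)$ and $\Lambda^*(t)$. Comparing $\Lambda^*$ with an affine function at $u$, $t$ and $v$ gives
$$
|(1-\alpha)H_1-\alpha H_2|\le2\operatorname{dist}_K(\Lambda^*).
$$
The variable $(1-\alpha)H_1-\alpha H_2$ has variance $\sigma^2\ge\lfloor\bar d/2\rfloor/(4n^2)$. Its density is log-concave, hence bounded by $1/\sigma$, so its mean absolute value is at least $\sigma/4$. Therefore $\Delta_K\ge c\sqrt{\bar d}/n$. ∎

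### 6.4. Proof of Theorem 3

*Total mass.* Let $s<\theta\wedge D$ with $s\in\mathcal O_1$. By Lemma 3(a), the posterior law of $r_1$ stochastically dominates the law with density proportional to $p_1(x)e^{sx-BTe^x}$, where $B$ does not depend on $K$. Since $V_1'$ is nondecreasing and $T\to0$,
$$
\liminf_KEF_1\ge\frac{\int V_1'(x)e^{sx}p_1(x)\,dx}{\int e^{sx}p_1(x)\,dx}=s .
$$
Letting $s\uparrow\theta\wedge D$ and using $EA_1=D-EF_1$, we get
$$
\limsup_KE\mu(0,1]\le(D-\theta)_+=N^\theta(0,1].\tag{7}
$$

*Laplace functional.* Put $s_k=\theta\wedge N_k$, so that $N_k-s_k=N^\theta((k-1)/K,1]$. Define
$$
\varrho_K=\frac1K\sup_{|c_k|\le1}E\Big|\sum_{k\ge2}c_k(F_k-s_k)\Big| .
$$
By Lemma 5, $\varrho_K\to0$.

Let $h$ and $f$ be histograms with heights $h_k$ and $f_k\ge0$, where $h_1=0$. In (3) take $g(A)=e^{-\mu(f)}$, multiply by $h_k-h_{k-1}$, and sum over $k\ge2$. The right side becomes $-E[\mu(hf)e^{-\mu(f)}]$, and so
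$$
\Big|E\big[\mu(h(1+f))e^{-\mu(f)}\big]-N^\theta(h)\,Ee^{-\mu(f)}\Big|\le\varrho_K\,K\max_{k\ge2}|h_k-h_{k-1}| .\tag{8}
$$

Now let $f\ge0$ be Lipschitz with $f(0)=0$. Let $\bar f$ be the histogram equal to $f((k-1)/K)$ on $I_k$, and put $\Psi(u)=Ee^{-u\mu(\bar f)}$. Apply (8) with $u\bar f$ in place of $f$ and with $h=\bar f/(1+u\bar f)$. Uniformly in $u\in[0,1]$,
$$
\Psi'(u)=-N^\theta\Big(\frac f{1+uf}\Big)\Psi(u)+o(1).
$$
We have $\Psi(0)=1$, and $E|\mu(f-\bar f)|\to0$ by (7). Solving the differential equation gives
$$
Ee^{-\mu(f)}\to\exp\{-N^\theta(\log(1+f))\}.\tag{9}
$$

*No mass at the origin.* Choose a Lipschitz function $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h=1$ on the support of $N^\theta$. By (8) with $f=0$, we have $E\mu(h)\to N^\theta(0,1]$. Together with (7), this gives $E\mu(1-h)\to0$.

Applying (9) to $fh$ therefore extends (9) to all nonnegative Lipschitz $f$. Its right side is the Laplace functional of the announced limit. Since the laws of $\mu$ are tight by (7), the theorem follows. ∎

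### 6.5. Proofs of Corollary 1 and Theorems 4 and 1

*Proof of Corollary 1.* The process $Z_n=\sqrt n(\hat\Lambda-\Lambda_0)$ converges in law to $G$ [3, Theorem IV.1.2]. Given the data, $Z_n^*=\sqrt n(\Lambda^*-\hat\Lambda)$ is a partial sum process of the variables $\zeta_i-1$. Almost surely, its weights are $O(n^{-1/2})$, and its variance function $n\int_0^tR^{-2}dN$ converges uniformly to $U_0$. By the invariance principle, its conditional law converges to that of $G$. By Doob's inequality, $E\|Z_n^*\|_\infty^2=O(1)$.

The functional $\operatorname{dist}_K$ is a seminorm. On functions vanishing at $0$, it is bounded by the modulus of continuity at scale $1/K$. So if $K\to\infty$, then $\operatorname{dist}_K(Z_n)$ and $E\operatorname{dist}_K(Z_n^*)$ tend to $0$ in probability, and
$$
\sqrt n\,\Delta_K=\sqrt n\operatorname{dist}_K(\Lambda_0)+o_{P_0}(1).
$$
Sufficiency now follows from Theorem 2.

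Conversely, assume (2), and take $G$ independent of the data. The bounded Lipschitz function $z\mapsto1\wedge\operatorname{dist}_K(z+\sqrt n\hat\Lambda)$ vanishes at $\sqrt n(\Lambda-\hat\Lambda)$. By (2) and the symmetry of $G$, both quantities $\operatorname{dist}_K(\sqrt n\hat\Lambda\pm G)$ tend to $0$ in probability. Hence so do $\operatorname{dist}_K(G)$ and $\operatorname{dist}_K(\sqrt n\hat\Lambda)$. The first convergence forces $K\to\infty$. The second, with $\operatorname{dist}_K(Z_n)\to0$, gives $\sqrt n\operatorname{dist}_K(\Lambda_0)\to0$.

Finally, continuity of $\lambda_0$ implies $\operatorname{dist}_K(\Lambda_0)=o(1/K)$, which proves the last assertion. ∎

*Proof of Theorem 4.* Corollary 1 gives (2). We have $E_0\sum_kd_k^2\le n+\|\lambda_0\|_\infty^2n^2/K=o(K)$. It therefore suffices to treat a deterministic sequence of data sets satisfying **(D)** and $\sum_kd_k^2=o(K)$. Along such a sequence, $\varrho_K\to0$ by Lemma 5.

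Fix $\varepsilon\in(0,\kappa)$ and let $h(t)=(1-n\min_i|t-t_i|/\varepsilon)_+$. By **(D)**, $t_1\ge\kappa/n$, so $h(0)=0$. The function $h$ is $n/\varepsilon$-Lipschitz, so its histogram version satisfies $\|h-\bar h\|_\infty\to0$. By (8) with $f=0$,
$$
E\mu(\bar h)\ge N^\theta(\bar h)-n\varrho_K/\varepsilon\ge D-o(n).
$$
On the other hand, $E\mu(0,1]\le D+EF_1^-\le D+C\sqrt n$ by Lemma 4. Hence $E\mu(1-\bar h)=o(n)$, and
$$
E\int\min(\lambda,\lambda_0)\le\frac{E\mu(1-\bar h)}{\kappa n}+\int\bar h\lambda_0\le\varepsilon\|\lambda_0\|_\infty+o(1).
$$
Let $\varepsilon\to0$. The last claim follows from (2) and the identity $|\lambda-\lambda_0|=\lambda+\lambda_0-2\min(\lambda,\lambda_0)$. ∎

*Proof of Theorem 1.* If $K\ge n/\log n$, each $I_k$ is covered by two cells of a grid of mesh $\log n/n$. Bernstein's inequality and a union bound give $\bar d=O_{P_0}(\log n)$, so (a) follows from Theorem 2. Part (b) is Theorem 3 with $\theta=1/2$. ∎

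## 7. Supporting lemmas

### 7.1. Moments of the heights

Put $b_k=Te^{r_k}$, with $b_0=b_{K+1}=0$. Condition **(D)** implies
$$
a_k\ge\kappa b_k,\qquad T\le\bar d/\kappa,\qquad d_1+\dots+d_k\le kT/\kappa .\tag{10}
$$

**Lemma 1.** *Under* **(H)** *and* **(D)***, for all $q\ge1$ and all $k$, we have $\|b_k\|_q\le C(\bar d+q)$ and $\|b_1\|_q\le C(T+q)$.*

*Proof.* Given the other heights, the posterior log-density of $r_k$ has derivative
$$
d_k-a_k-V'(r_k-r_{k-1})+V'(r_{k+1}-r_k).
$$
For $k=1$ the third term is $-V_1'(r_1)$, and for $k=K$ the last term is absent.

Suppose that $b_k\ge\max(1,b_{k-1}/e,b_{k+1}/e)$. By convexity, the terms involving $V'$ are at most $-V'(-1)$ and $V'(1)$. When $k=1$, we have $-V_1'(r_1)\le C(1+T)$ by **(H)**. So the derivative is at most $d_k+C(1+T)-\kappa b_k$.

It follows that the conditional log-density of $b_k$ has slope at most $-\kappa/2$ beyond the level
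$$\max\{b_{k-1}/e,\ b_{k+1}/e,\ C'(1+d_k+T)\}.$$
The excess of $b_k$ over this level is stochastically smaller than an exponential variable of rate $\kappa/2$. Thus
$$
\|b_k\|_q\le e^{-1}\big(\|b_{k-1}\|_q+\|b_{k+1}\|_q\big)+C(d_k+T+q).
$$
Take the maximum over $k$, and use $2/e<1$ and (10), to obtain the first bound. For the second, divide by $k$ before taking the maximum, and use $d_k\le kT/\kappa$. ∎

### 7.2. Likelihood ratio bounds

For positive functions on $\mathbb R$, write $f\succeq g$ if $f/g$ is nondecreasing. For densities, this implies stochastic domination. Put
$$
Pf(x)=\int p(y-x)f(y)\,dy,\qquad g_{s,\tau}(x)=e^{sx-\tau e^x}.
$$
The operator $P$ preserves $\succeq$. Indeed, $Pf(x)/Pg(x)$ is the mean of $f/g$ under the density proportional to $p(\cdot-x)g$. This density increases stochastically with $x$, because $p$ is log-concave.

**Lemma 2.** *Let $s\in\mathcal O$ with $s<\theta$, and let $\varepsilon>0$ and $M\ge1$. There is $B=B(V,s,\varepsilon,M)$ with the following property. Let $j\ge0$, $T>0$ and $0\le\tau\le M(j+1)T$. If bounded positive functions satisfy $f_0\succeq g_{s,\tau}$ and $f_i\succeq g_{0,T}\,Pf_{i-1}$ for $1\le i\le j$, then $f_j\succeq g_{s-\varepsilon,BT}$.*

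*Proof.* Under $\mathbb P_s$, let $(S_i)$ be a random walk from $0$ with step density $e^{sx}p(x)/m(s)$. By induction, $f_j$ dominates, in the order $\succeq$, the function
$$
x\mapsto e^{sx}\,\mathbb E_s\exp(-Te^xH),\qquad H=\sum_{i<j}e^{S_i}+\frac\tau Te^{S_j}.
$$
The walk has negative drift, since $s<\theta$. Hence $\bar H=M\sum_{i\ge0}(i+1)e^{S_i}$ is almost surely finite, and $H\le\bar H$. Choose $B$ with $\mathbb P_s(\bar H\le B)\ge e^{-\varepsilon}$.

The function $\omega(u)=-\log\mathbb E_se^{-uH}$ is concave and vanishes at $0$. Thus $u\omega'(u)\le\omega(u)\le\varepsilon+Bu$. The displayed function therefore has logarithmic derivative at least $s-\varepsilon-BTe^x$. ∎

Let $\ell_k=g_{d_k,T_k}$, and note that $\ell_k\succeq g_{0,T}$. Define the backward and forward functions
$$
\psi_K=\ell_K,\quad\psi_k=\ell_k\,P\psi_{k+1},\qquad\phi_1=p_1\ell_1,\quad\phi_k(y)=\ell_k(y)\int p(y-x)\phi_{k-1}(x)\,dx .
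$$
The posterior density of $r_1$ is proportional to $p_1\psi_1$. That of $(r_{k-1},r_k)$ is proportional to $\phi_{k-1}(x)p(y-x)\psi_k(y)$.

**Lemma 3.** *Assume* **(H)***.*

*(a) For each integer $j\ge0$ and each $s<\theta\wedge j$, there is $B=B(V,s,j)$ such that $\psi_k\succeq g_{s,BT}$ whenever $N_k\ge j$. This holds for arbitrary counts $d_l$ and exposures $T_l\in(0,T]$.*

*(b) For each $s>\theta\vee0$, there is $B=B(V,V_1,s,\kappa)$ such that $\phi_{k-1}\succeq g_{-s,BT}$ whenever $k\ge2$ and $kT\ge\kappa$.*

*Proof.* (a) We use induction on $j$. Choose $s'\in\mathcal O$ with $s<s'<\theta\wedge j$. If $j=0$, then $\psi_K\succeq g_{s',T}$, and Lemma 2 applies with $\varepsilon=s'-s$.

If $j\ge1$, let $l\ge k$ be the first index with $d_l>0$. Then $e^{-x}\psi_l(x)$ is the backward function for the counts with $d_l$ lowered by one. Since $s'-1<\theta\wedge(j-1)$, the induction hypothesis gives $\psi_l\succeq g_{s',B'T}$. Lemma 2 carries this bound from $l$ to $k$.

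(b) Since $V_1'$ is negative near $-\infty$, condition **(H)** gives $V_1'(x)\le Ce^x$ for all $x$. Choose $s'\in\mathcal O$ with $\theta\vee0<s'<s$. Then $\phi_1\succeq g_{-s',C+T}$. As $kT\ge\kappa$, we have $C+T\le M(k-1)T$ for a constant $M$. Apply Lemma 2, with $j=k-2$, to the reflected density $p(-\cdot)$, whose minimiser is $-\theta$. ∎

### 7.3. Bounds on the prior scores

**Lemma 4.** *Under* **(H)** *and* **(D)***, there is a constant $\eta>0$ such that $Ee^{\eta F_1^-}\le e^{C\sqrt{\bar d}}$, and $Ee^{\eta|F_k|}\le e^{C\sqrt{\bar d}}$ for all $k\in\mathcal J$.*

*Proof.* Let $U\in\{V,V_1\}$, and fix $s$ in the corresponding interval $\mathcal O$ or $\mathcal O_1$. For $u\ge0$, let $\nu$ have density proportional to $\exp\{sx-U(x)-ue^{\pm x}\}$. We claim that, for small $\eta$ and all $u\ge0$,
$$
\int e^{\eta|U'|}d\nu\le e^{C(1+\sqrt u)}.\tag{11}
$$
By **(H)**, the unnormalised integral is at most $C\int e^{sx-(1-C\eta)U(x)}dx$, which is finite for small $\eta$. To bound the normalising constant from below, integrate over $\mp x\in[z,z+1]$, where $z=\frac12\log(1+u)$. On this interval $ue^{\pm x}\le\sqrt u$ and $|sx|+|U(x)|\le Ce^{|x|}\le C'\sqrt{1+u}$. This proves (11).

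Choose $s_-<\theta\wedge0$ and $s_+>\theta\vee0$ in $\mathcal O\cap\mathcal O_1$. By (10), every $k\in\mathcal J$ satisfies $kT\ge\kappa$. For $k\in\mathcal J$ with $k\ge2$, Lemma 3 gives two comparisons.

- Given $r_k$, the variable $\xi_k$ is stochastically smaller than the law proportional to $p(x)\exp(s_+x-Bb_ke^{-x})$.
- Given $r_{k-1}$, it is stochastically larger than the law proportional to $p(x)\exp(s_-x-Bb_{k-1}e^x)$.

Now $F_k^+$ is nondecreasing in $\xi_k$ and $F_k^-$ is nonincreasing. So (11) gives
$$
Ee^{\eta|F_k|}\le Ee^{C(1+\sqrt{b_k})}+Ee^{C(1+\sqrt{b_{k-1}})}.
$$
By Lemma 1, $Eb_j^{q/2}\le C^q(\bar d^{\,q/2}+q^{q/2})$ for all $j$ and all $q\ge1$. Expanding the exponentials bounds the right side by $e^{C\sqrt{\bar d}}$.

Similarly, $r_1$ is stochastically larger than the law proportional to $p_1(x)\exp(s_-x-BTe^x)$. With (11) and $T\le\bar d/\kappa$, this proves the bound on $F_1^-$.

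Finally, if $1\in\mathcal J$, then $T\ge\kappa$. Since $F_1^+\le Ce^{r_1}=Cb_1/T$, Lemma 1 gives $\|F_1^+\|_q\le Cq$. Hence $Ee^{\eta F_1^+}\le C$ for small $\eta$. ∎

The last lemma tilts the walk at the minimiser of $m$, a standard device for weakly subcritical branching processes in random environment [1].

**Lemma 5.** *Assume* **(H)***. Consider a sequence of data sets and grids with $K\to\infty$, with $n/R(1)$ bounded, and with $n+\sum_kd_k^2=o(K)$. Then $\varrho_K\to0$.*

*Proof.* Under $\mathbb Q$, let the $\xi_k$ be independent, with their prior densities tilted by $e^{s_kx}$. Put $d_k'=N^\theta(I_k)$. Since $N_k-s_k=\sum_{j\ge k}d_j'$, the posterior has density $L/\mathbb Q(L)$ with respect to $\mathbb Q$, where
$$
L=\prod_ka_k^{d_k'}e^{-a_k}.
$$
We first show that this density is at most $e^{o(K)}$. Maximising each factor gives $\log L\le\sum_k(d_k')^2=o(K)$.

To bound $\mathbb Q(L)$ from below, let $k^*$ be the last index with $N_k>\theta$, or $0$ if there is none. For $k>k^*$ we have $d_k'=0$. Under $\mathbb Q$, the steps with $2\le k\le k^*$ have the centred law $e^{\theta x}p(x)/m(\theta)$. The later steps are stochastically smaller, because $s_k\le\theta$. We may therefore couple $(r_k)$ with a centred walk $(\tilde r_k)$ started at $r_1$, so that $r_k\le\tilde r_k$ for all $k$, with equality for $k\le k^*$.

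Fix a large integer $M$. On the event $\max_k|\tilde r_k|\le M$, for large $K$,
$$
\log L\ge-ne^M-(n+|\theta|)\big(M+\log(K/R(1))\big)=-o(K).
$$
Start the centred walk anywhere in $[-M/2,M/2]$. By Donsker's theorem, it stays in $[-M,M]$ for $M^2$ steps and ends in $[-M/2,M/2]$ with probability at least $c_0>0$, where $c_0$ does not depend on $M$. The laws of $r_1$ under $\mathbb Q$ are tight. The event thus has probability at least $\frac12c_0^{\lceil K/M^2\rceil}$. As $M$ is arbitrary, $\mathbb Q(L)\ge e^{-o(K)}$.

Under $\mathbb Q$, the variables $F_k-s_k$ are independent and centred. They have a uniformly bounded exponential moment, by (11) with $u=0$ and because all $s_k$ lie between $0$ and $\theta$. Let $S=\sum_{k\ge2}c_k(F_k-s_k)$ with $|c_k|\le1$. For all small $t>0$,
$$
e^{tE|S|}\le Ee^{t|S|}\le e^{o(K)}\,\mathbb Q\big(e^{t|S|}\big)\le2e^{o(K)+Ct^2K},
$$
uniformly in $(c_k)$. Hence $\limsup\varrho_K\le Ct$. Letting $t\to0$ completes the proof. ∎
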